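# Steepness determines the rate of policy gradient primal-dual mirror descent for constrained MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Policy gradient primal-dual mirror descent for constrained MDPs has the same $O(1/\sqrt T)$ guarantee for every Bregman distance. We ask whether the distance matters, and show that it changes both the motion of the multiplier and the attainable rate. If the regularizer is steep, as the entropy is, the multiplier can swing forever between nearly zero and nearly twice its optimal value. On one fixed two-action problem, no non-increasing dual stepsize rule then improves on $1/\sqrt T$. If the regularizer is not steep, as in the projected method, the overshoot vanishes with the dual stepsize on every problem. A simple non-increasing rule then gives the dimension-free rate $O(T^{-2/3})$ with a fixed primal stepsize, and $O(\log T/T)$ with a large one. The exponent $2/3$ is optimal for the projected method. The upper bounds use exact gradients, hold on arbitrary state spaces, and assume only strict feasibility.**

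## I. Introduction

Primal-dual policy search solves a constrained Markov decision process (MDP) by taking one policy step and one multiplier step per iteration. Ding and Jovanović [1] let the policy step use any Bregman distance, and proved an $O(1/\sqrt T)$ rate on possibly infinite state spaces. The distance leaves no trace in their bound, so the natural and projected methods appear interchangeable. We ask whether they are.

**Our contribution:** The answer depends on whether the gradient of the regularizer blows up at the boundary of the simplex. We call such a regularizer *steep*. For non-steep regularizers, we prove that the multiplier is trapped near its optimum, with no growth or smoothness condition on the dual function. This makes it safe to shrink the dual stepsize quickly. For steep regularizers, we prove that shrinking it cannot help.

The table gives the best worst-case order of $R(T)/T$. Here $R(T)$ is the largest cumulative optimality gap or constraint violation up to time $T$, $\alpha$ is the primal stepsize, and $D_0$ is the value of $\alpha$ used in [1]. The $O(T^{-1/2})$ upper bounds follow from [1]; all other bounds are proved here.

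| Regularizer | Constant dual stepsize | Non-increasing dual stepsizes |
|---|---|---|
| Steep, any $\alpha\ge D_0$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| Euclidean, fixed $\alpha\ge1$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-2/3})$ |
| Non-steep, fixed $\alpha$ | $O(T^{-1/2})$ | $O(T^{-2/3})$ |
| Non-steep, $\alpha\ge T$ | $O(T^{-1/2})$ | $O(\log T/T)$ |

**Related work:** To our knowledge, the best earlier dimension-free rate for a single-loop method is $O(1/\sqrt T)$ [1]–[3], and improving it is posed as a problem in [1]. Faster methods change the algorithm. The two-loop method of [4] modifies the multiplier. It has gap $O(\log|A|\log T/((1-\gamma)^5T))$ and violation $O(\lambda^\star\sqrt{\log|A|}\log T/((1-\gamma)^3T))$ over its outer iterates. We reach this order in $T$ with one loop, over all iterates, and with violation $O(\log T/((1-\gamma)^2T))$. Unlike [4], and like [1], we treat one constraint and use the Slater constant. Linear rates are known with inner solvers and state coverage [5], [6], or with optimism and problem-dependent constants [7]. Without coverage, a recent single-loop method needs $\tilde O(\epsilon^{-3.5})$ iterations for the stronger last-iterate criterion [8].

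Multiplier overshoot is studied empirically in [9]. Attraction of multipliers is proved in [10] for exact primal maximization under growth conditions on the dual function. Our stepsize rule borrows the path-length test of subgradient level methods [11]. Our lower bounds build on the energy argument of Bailey and Piliouras [12]. The $\Omega(\sqrt T)$ regret bounds for games in [12], [13] concern constant stepsizes, whereas ours allow every non-increasing dual sequence. A related separation, for last iterates of optimistic methods in matrix games, appears in [14].

**Paper organization:** Section II fixes the setting. Section III gives the stepsize rule and the upper bounds, Section IV gives the lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

A constrained MDP $(S,A,P,r,g,b,\gamma,\rho)$ has a Borel state space $S$, a finite action set $A$, a transition kernel $P$, reward and utility $r,g:S\times A\to[0,1]$, and initial distribution $\rho$. Put $H:=1/(1-\gamma)$ and let $b\in(0,H]$. For a stationary policy $\pi:S\to\Delta_A$, let $V_r^\pi,V_g^\pi,Q_r^\pi,Q_g^\pi\in[0,H]$ be the discounted value functions, and let $d_\rho^\pi$ be the normalized discounted visitation distribution. The problem is
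$$\underset{\pi}{\text{maximize}}\ \ V_r^\pi(\rho)\quad\text{subject to}\quad V_g^\pi(\rho)\ge b,$$
and its optimal value is $V_r^\star(\rho)$.

*Assumption 1 (Strict Feasibility):* Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}(\rho)-b\ge\xi>0$.

A regularizer $h$ is strictly convex, and continuously differentiable in the interior of $\Delta_A$. Its Bregman distance is $D(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$.

We call $h$ *steep* if its gradient along the simplex diverges at the boundary. The entropy and the log-barrier are steep. We call $h$ *non-steep* if it is continuously differentiable on all of $\Delta_A$, in which case $B:=\max_{p,p'}D(p,p')$ is finite. The Euclidean regularizer $\frac12\|p\|^2$ has $B=1$ for every $|A|\ge2$.

### A. Basic Properties

Write $V^\pi_\lambda:=V_r^\pi+\lambda V_g^\pi$, and define $Q_\lambda^\pi$ in the same way. For each $\lambda$, a policy $\pi_\lambda$ attains $\bar V_\lambda(s):=\sup_\pi V_\lambda^\pi(s)$ at every state. The Lagrangian and the dual function are
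$$L(\pi,\lambda):=V_\lambda^\pi(\rho)-\lambda b,\qquad V_D(\lambda):=L(\pi_\lambda,\lambda).$$
Since $V_D(\lambda)\ge\lambda\xi$ and $V_D(0)\le H$, the dual function has a minimizer $\lambda^\star\in[0,H/\xi]$ over $\lambda\ge0$. We fix one. We also use the performance difference identity [15],
$$V_\lambda^{\pi}(\rho)-V_\lambda^{\pi'}(\rho)=H\,\mathbb E_{s\sim d_\rho^\pi}\big\langle Q_\lambda^{\pi'}(s,\cdot),(\pi-\pi')(\cdot\,|\,s)\big\rangle.\tag{1}$$

## III. Method and Theory

### A. Primal-Dual Mirror Descent with Shrinking Dual Steps

We abbreviate the superscript $\pi^t$ to $t$, and set
$$u_t:=V_g^t(\rho)-b,\qquad z_t:=\lambda^t-\lambda^\star,\qquad \ell_{m,n}:=\sum_{t=m}^{n-1}|\lambda^{t+1}-\lambda^t|.$$
Note that $|u_t|\le H$. From the uniform policy $\pi^0$ and $\lambda^0=0$, the iteration of [1] is
$$\pi^{t+1}(\cdot\,|\,s)=\underset{p\in\Delta_A}{\arg\max}\ \alpha\langle Q^t_{\lambda^t}(s,\cdot),p\rangle-D\big(p,\pi^t(\cdot\,|\,s)\big),\tag{2}$$
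$$\lambda^{t+1}=\mathcal P_{[0,\,2H/\xi]}\big(\lambda^t-\eta_tu_t\big).\tag{3}$$
We measure its performance by
$$R(T):=\max_{0\le n\le T}\ \max\Big\{\sum_{t<n}\big(V_r^\star(\rho)-V_r^t(\rho)\big),\ \sum_{t<n}\big(b-V_g^t(\rho)\big)\Big\}.$$
Let $D_0:=\mathbb E_{s\sim d_\rho^{\pi^\star}}D(\pi^\star(\cdot\,|\,s),\pi^0(\cdot\,|\,s))$ for an optimal policy $\pi^\star$. The proof of [1, Theorem 6] gives $R(T)=O(\sqrt T)$ when $\alpha\ge D_0$ and $\eta_t=1/(2H\sqrt T)$.

In the rest of this section, $h$ is non-steep, Assumption 1 holds, and $\beta$ is any number with $\beta\ge B/\alpha$. Algorithm 1 leaves (2) and (3) unchanged. It lowers the dual stepsize whenever the multiplier has traveled a prescribed distance.

---
**Algorithm 1** Primal-Dual Mirror Descent with Shrinking Dual Steps

1. **Initialization:** Given $\alpha$ and $T$, set $\beta=\max\{B/\alpha,1/T\}$ and $w_j=2^{-j}H/(4\xi)$. Let $K$ be the least $j\ge0$ with $w_j\le(\beta^2/T)^{1/3}$. Set $k=m=0$.
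2. **For** $t=0,\dots,T-1$:
   - Apply (2) and (3) with $\eta_t=\dfrac{w_k^2}{8H^2(w_k+\beta)}$.
   - If $k<K$ and $\ell_{m,t+1}\ge27w_k$, set $k\leftarrow k+1$ and $m\leftarrow t+1$.
---

### B. Convergence Analysis

The tracking error $e_t:=\|\bar V_{\lambda^t}-V^t_{\lambda^t}\|_\infty$ measures how far the policy lags behind the multiplier. Lemma 1 adapts a contraction argument of [16] to a moving reward. Lemma 2 refines [1, Lemma 5]: it applies to every time window, and it charges for distance traveled instead of elapsed time. Both are proved in Appendix A.

*Lemma 1 (Tracking):* For all $t$, we have $e_{t+1}\le\gamma e_t+\beta+H|\lambda^{t+1}-\lambda^t|$.

*Lemma 2 (Window Bound):* For every policy $\pi$ and all $m<n$,
$$\sum_{t=m}^{n-1}\big(L(\pi,\lambda^t)-L(\pi^t,\lambda^t)\big)\le H(\beta+e_m)+H^2\ell_{m,n}.$$

The next lemma is the main step. Suppose the multiplier is at distance $w$ from $\lambda^\star$ and the policy pushes it farther away. Then the policy is suboptimal for the Lagrangian by at least $w|u_t|$. The same push adds only $H^2\eta|u_t|$ to the budget in Lemma 2. When $w\gg H^2\eta$, oscillations therefore exhaust the budget; see Appendix B.

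*Lemma 3 (Multiplier Trap):* Suppose that $\eta_t=\eta$, $w\ge6H^2\eta$, and $w^2\ge2\eta H(\beta+e_t)$ for $m\le t<n$.

(i) If $|z_t|\ge w$ for $m\le t<n$, then
$$\tfrac w2\,\ell_{m,n}+\big(|z_n|-\tfrac w2\big)^2\le\big(|z_m|-\tfrac w2\big)^2+w^2.$$
(ii) If $|z_m|<w$, then $|z_t|\le2w$ for $m\le t\le n$.

We apply the trap first to a constant stepsize and then to Algorithm 1; see Appendices C and D.

*Theorem 4 (Overshoot):* Let $\eta_t=\eta$ for all $t$, and put $w=6H^2\eta+2H\sqrt{(1+\beta)\eta}$. Then $\lambda^t\le\lambda^\star+2w$ for all $t$. Once $|\lambda^t-\lambda^\star|<w$, the multiplier stays within $2w$ of $\lambda^\star$.

*Theorem 5 (Faster Dimension-Free Bound):* For any $\alpha>0$ and $n\le T$, Algorithm 1 satisfies
$$\sum_{t<n}\big(V_r^\star(\rho)-V_r^t(\rho)\big)\lesssim\frac{M}{(1-\gamma)^3\xi},\qquad\sum_{t<n}\big(b-V_g^t(\rho)\big)\lesssim\frac{M}{(1-\gamma)^2},$$
where $M:=\log(2HT/\xi)+\beta+(\beta T)^{1/3}$ and $\lesssim$ hides an absolute constant.

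A uniformly drawn iterate thus has expected gap and violation $O(T^{-2/3})$ for fixed $\alpha$, and $O(\log T/T)$ for $\alpha\ge T$. The iteration complexity $O(\epsilon^{-2})$ of [1] improves to $O(\epsilon^{-3/2})$ and $\tilde O(\epsilon^{-1})$, respectively. For the projected method, the bounds depend on neither $|S|$ nor $|A|$, and contain no distribution mismatch coefficient.

## IV. Lower Bounds

Call $(\eta_t)$ *admissible* if it is positive and non-increasing, with $\eta_0\le1/2$. The sequence may depend on the problem and on $T$, so adaptive rules are included. The stepsizes of [1] and of Algorithm 1 are admissible on the problems below. These problems have $\gamma=0$, actions $a\in\{0,1\}$, utility $g(s,a)=a$, and $\xi=1-b$.

*Theorem 6 (Steep Regularizers):* Consider the one-state problem with $r(a)=1-a$ and $b=3/4$, for which $\lambda^\star=1$. For each steep $h$ there is $\mu>0$, depending only on $h$, such that the following hold for all $\alpha\ge D_0$.

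(i) Every admissible sequence has $R(T)\ge\mu\sqrt T/11$ for all $T\ge1$.

(ii) For every constant $\eta\le1/2$, both $\lambda^t\ge2-\eta$ and $\lambda^t\le\eta$ occur infinitely often.

The proof is in Appendix E. The mechanism is integrator windup. A steep regularizer keeps accumulating advantages after the policy has saturated, and all of them must be undone before the policy can switch. A larger $\alpha$ does not remove this delay. Projection removes it by discarding the excess.

*Theorem 7 (Projected Method):* Let $h=\frac12\|\cdot\|^2$, $T\ge10^6$, and $1\le\alpha\le T$. There is an absolute constant $c>0$ such that:

(i) On some two-state problem, every admissible sequence has $R(T)\ge c\,(T/\alpha)^{1/3}$.

(ii) On some two-state problem, every constant $\eta\le1/2$ has $R(T)\ge c\,(T/\alpha)^{1/2}$.

The proof is in Appendix F. Part (i) matches Theorem 5 in both $T$ and $\alpha$, up to the additive logarithm. By part (ii) and Theorem 6, beating $\sqrt T$ at a fixed $\alpha$ requires a non-steep regularizer and, for the projected method, a varying dual stepsize as well.

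*Remark 1:* The lower bounds concern the running maximum $R(T)$, since an oscillating sum may vanish at a chosen final time. They are stated for the simultaneous updates (2)–(3) with a constant primal stepsize. They do not cover alternating updates or primal stepsizes that grow with $t$.

## V. Conclusion

The Bregman distance affects the rate of primal-dual mirror descent. Steep regularizers sustain oscillations that hold the rate at $T^{-1/2}$. Non-steep regularizers trap the multiplier, which permits rates from $T^{-2/3}$ to $\log T/T$ with the same two updates. We leave open whether the logarithm is necessary, and whether the trap extends to sampled gradients or to several constraints.

## Appendix

### A. Proofs of Lemmas 1 and 2

Write $Q^t=Q^t_{\lambda^t}$ and suppress the state. The optimality condition for (2) gives the three-point inequality [1, Lemma 3],
$$\alpha\langle Q^t,p-\pi^{t+1}\rangle\le D(p,\pi^t)-D(p,\pi^{t+1})\quad\text{for all }p\in\Delta_A.\tag{4}$$
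Taking $p=\pi^t$ shows that $I_t:=\langle Q^t,\pi^{t+1}-\pi^t\rangle\ge0$ at every state. The visitation distribution started at $s$ puts mass at least $1/H$ on $s$, so (1) gives
$$I_t\le V^{t+1}_{\lambda^t}-V^t_{\lambda^t}.\tag{5}$$
Let $\Gamma(\pi,\lambda):=\bar V_\lambda-V_\lambda^\pi\ge0$. It is $H$-Lipschitz in $\lambda$, being a supremum of affine functions with slopes in $[-H,H]$.

By (5), and by (4) with a greedy $p$,
$$V^{t+1}_{\lambda^t}\ge\langle Q^t,\pi^{t+1}\rangle\ge\max_aQ^t(\cdot,a)-\beta\ge\bar V_{\lambda^t}-\gamma e_t-\beta.$$
Hence $\Gamma(\pi^{t+1},\lambda^t)\le\gamma e_t+\beta$, and Lipschitz continuity proves Lemma 1.

Inequality (5) also yields
$$I_t\le\Gamma(\pi^t,\lambda^t)-\Gamma(\pi^{t+1},\lambda^{t+1})+H|\lambda^{t+1}-\lambda^t|.$$
Add (4) with $p=\pi$, divided by $\alpha$, and telescope. At every state,
$$\sum_{t=m}^{n-1}\langle Q^t,\pi-\pi^t\rangle\le\beta+e_m+H\ell_{m,n}.$$
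Lemma 2 now follows from (1). ∎

### B. Proof of Lemma 3

(i) Each dual step has length at most $\eta H\le w/6$, so $z_m,\dots,z_n$ share a sign $\sigma$. Define
$$\nu:=\lambda^\star+\sigma w,\qquad y_t:=|z_t|-w,\qquad v_t:=-\sigma u_t,\qquad d_t:=y_{t+1}-y_t.$$
Fix $m\le t<n$. Then $y_t\ge0$, and $\nu$ lies between $\lambda^\star$ and $\lambda^t$. The projection in (3) can only shorten a step away from $\lambda^\star$, so $d_t\le\eta v_t$.

We compare with $\pi_\nu$. The function $L(\pi_\nu,\cdot)$ is affine, and
$$L(\pi_\nu,\lambda^\star)\le V_D(\lambda^\star)\le V_D(\nu)=L(\pi_\nu,\nu).$$
Therefore $L(\pi_\nu,\lambda^t)\ge V_D(\nu)$. For the current policy, we have both $L(\pi^t,\nu)\le V_D(\nu)$ and
$$L(\pi^t,\nu)=L(\pi^t,\lambda^\star)-wv_t\le V_D(\nu)-wv_t.$$
Since $L(\pi^t,\lambda^t)=L(\pi^t,\nu)-y_tv_t$, it follows that
$$L(\pi_\nu,\lambda^t)-L(\pi^t,\lambda^t)\ge w[v_t]_++y_tv_t\ge\big(w[d_t]_++y_td_t\big)/\eta,$$
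where $[x]_+=\max(x,0)$. With $\ell=\ell_{m,n}$, we have
$$2\sum_t[d_t]_+=\ell+y_n-y_m,\qquad2\sum_ty_td_t\ge y_n^2-y_m^2-\eta H\ell.$$
Lemma 2 then gives
$$w\ell+\big(y_n+\tfrac w2\big)^2-\big(y_m+\tfrac w2\big)^2\le2\eta H(\beta+e_m)+3\eta H^2\ell\le w^2+\tfrac w2\ell.$$

(ii) Each excursion out of $\{|z|<w\}$ starts with $|z|\le7w/6$. By (i), $(|z_t|-w/2)^2\le13w^2/9$ throughout the excursion, so $|z_t|\le2w$. ∎

### C. Proof of Theorem 4

Since $e_0\le H$, Lemma 1 gives $e_t\le H+H\beta+H^3\eta$. Thus
$$2\eta H(\beta+e_t)\le4\eta H^2(1+\beta)+2H^4\eta^2\le w^2,$$
and Lemma 3(ii) applies at all times. The multiplier starts at or below $\lambda^\star$ and moves by at most $w/6$ per step. It must therefore enter $\{|z|<w\}$ before it can reach $\lambda^\star+w$. ∎

### D. Proof of Theorem 5

Epoch $k$ consists of the iterations that use $w=w_k$. Let $m$ be its first time and $\eta$ its stepsize, so that $\eta\le w/(8H^2)$. We show by induction that
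$$|z_m|\le4w,\qquad e_m\le H\beta+4Hw.\tag{6}$$
For $k=0$, this follows from $\lambda^\star\le H/\xi$, $e_0\le H$, and $\xi\le H$.

Assume (6). Within the epoch, Lemma 1 gives $e_{t+1}\le\gamma e_t+\beta+w/8$. Hence $e_t\le H\beta+4Hw$, and
$$2\eta H(\beta+e_t)\le8\eta H^2(\beta+w)=w^2.$$
So Lemma 3 applies. Until the multiplier enters $\{|z|<w\}$, it satisfies $|z_t|\le5w$ and travels at most $2(3.5^2+1)w=26.5w$. After entering, it satisfies $|z_t|\le2w$.

If the epoch ends at time $n$, the multiplier has traveled at least $27w$. It has therefore entered, and $|z_n|\le2w=4w_{k+1}$. Each step has length at most $w/(8H)$, so $n-m\ge216H$ and
$$e_n\le H\beta+Hw/8+4Hw\gamma^{n-m}\le H\beta+2Hw.$$
This completes the induction.

In epoch $0$ we have $z_t\le2w_0$, as in Appendix C. In later epochs $z_t\le5w_1$. Thus $\lambda^t<2H/\xi$, and the upper projection is never active.

Now let $[m,n)$ be any initial part of epoch $k$, so that $|\lambda^n-\lambda^m|\le9w$. By (3),
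$$\sum_{t=m}^{n-1}(-u_t)\le\frac{\lambda^n-\lambda^m}{\eta}\le\frac{9w}{\eta}.\tag{7}$$
Whether or not the lower projection is active,
$$\lambda^tu_t\le\frac{(\lambda^t)^2-(\lambda^{t+1})^2}{2\eta}+H|\lambda^{t+1}-\lambda^t|.$$
Every feasible $\pi$ satisfies $V_r^\pi(\rho)-V_r^t(\rho)\le L(\pi,\lambda^t)-L(\pi^t,\lambda^t)+\lambda^tu_t$. Applying Lemma 2 and taking the supremum over feasible $\pi$ gives
$$\sum_{t=m}^{n-1}\big(V_r^\star(\rho)-V_r^t(\rho)\big)\le\frac{w^2}{2\eta}+\frac{18H}{\xi}\,\frac w\eta+2H^2\ell_{m,n}.\tag{8}$$
For $k<K$, we have $\ell_{m,n}\le28w$, so the last term is at most $7w^2/\eta$. For $k=K$, it is at most
$$2H^3\eta T\le Hw_K^2T/(4\beta)\le H(\beta T)^{1/3}/4.$$

Finally, $w_k/\eta=8H^2(1+\beta/w_k)$ in epoch $k$. These ratios sum to at most $8H^2(K+1+2\beta/w_K)$. The definition of $K$ gives $K\le\log_2(HT/\xi)$ and $\beta/w_K\le\max\{4\beta,2(\beta T)^{1/3}\}$, so the sum is $\lesssim H^2M$. Summing (7) and (8) over epochs, with $w\le H/(4\xi)$, proves the theorem. ∎

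### E. Proof of Theorem 6

Let $x_t=\pi^t(1)$, and let $\varphi(x)$ be the value of $h$ at the policy with $\pi(1)=x$. Here $u_t=x_t-3/4$, and the optimality gap also equals $u_t$. Thus $R:=R(T)\ge1/4$, and $|\sum u_t|\le2R$ on every subinterval of $[0,T)$.

By steepness, $\varphi'$ is an increasing bijection from $(0,1)$ to $\mathbb R$. With $\theta_t:=\varphi'(x_t)-\varphi'(3/4)$, update (2) reads
$$\theta_{t+1}=\theta_t+\alpha z_t,\qquad u_t=f(\theta_t),$$
where $f$ is increasing, $f(0)=0$, and $-3/4<f<1/4$. The convex function $F(\theta):=\int_0^\theta f$ satisfies $0\le F(\theta)\le|\theta|$ and $F(\theta_0)=D_0$. Set
$$\bar\theta:=D_0/4,\qquad\mu:=\min\{f(\bar\theta/2),-f(-\bar\theta/2)\}\in(0,1/4).$$

We drop the upper projection at $\lambda=8$; Step 1 shows that this changes nothing. Then $z_{t+1}=z_t-\eta_t(u_t-c_t)$, where $c_t\in[0,1]$ is positive only if $u_t>0$ and $z_{t+1}=-1$.

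A *run* is a maximal interval on which $\theta_t\ge0$ (sign $\sigma=1$) or $\theta_t<0$ (sign $\sigma=-1$). Along a run, $\sigma z_t$ is non-increasing, so $|\theta_t|$ is concave. At its first time $m$,
$$\sigma z_m>0,\qquad F(\theta_m)\le\alpha|z_m|.\tag{9}$$
For $m\ge1$, this holds because $\sigma z_m\ge\sigma z_{m-1}>0$ and $|\theta_m|\le\alpha|z_{m-1}|$. For $m=0$, it holds because $\theta_0<0$, $z_0=-1$, and $\alpha\ge D_0$.

*Step 1: $z_t<5$.* The multiplier rises only in negative runs, by at most $1/2$ per step. Take such a run starting at $m$, and let $j$ be its first time with $z_j\ge0$, if there is one. For $m\le t<j$, convexity gives $F(\theta_{t+1})-F(\theta_t)\le\alpha|u_{t+1}|$. With (9),
$$\eta_jF(\theta_j)/\alpha\le\tfrac12+z_{j+1}-z_{m+1}\le\tfrac52.$$
For $t>j$ in the run,
$$F(\theta_{t-1})-F(\theta_t)\ge\alpha z_{t-1}|u_t|\ge\alpha z_{t-1}(z_{t+1}-z_t)/\eta_j.$$
Hence $\sum_{t>j}z_{t-1}(z_{t+1}-z_t)\le5/2$. If $i$ is the first time in the run with $z_i\ge2$, then $z_{i+1}\le3$, and the remaining rise is at most $5/4$.

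*Step 2: energy.* Let $E_t:=z_t^2/(2\eta_t)+F(\theta_t)/\alpha$. Expand the square, and use $F(\theta_{t+1})\ge F(\theta_t)+\alpha z_tu_t$ and $\eta_{t+1}\le\eta_t$. This gives
$$E_{t+1}\ge E_t+\eta_tu_t^2/2-2c_t.\tag{10}$$
We have $z=-1$ initially and after every active projection. Therefore $E_t\ge1/(2\eta_0)\ge1$ for all $t$.

*Step 3: runs are short.* If $|\theta_t|\le\bar\theta$, then $E_t\ge1$ forces $z_t^2\ge3\eta_t/2$. In that case $|z_t|>\eta_t$, so $z_{t+1}$ has the sign of $z_t$. Hence no run ends before $|\theta|$ exceeds $\bar\theta$.

Cut the runs at time $T-1$. If a run exceeds $\bar\theta$, concavity gives $|\theta_t|\ge\bar\theta/2$, and hence $|u_t|\ge\mu$, on at least a third of it. Its length is then at most $N:=6R/\mu$.

Only the last run can fail to exceed $\bar\theta$. Suppose it does fail, and let it start at $m$. Then $m\ge1$, because $|\theta_0|\ge D_0$. Concavity in the preceding run gives $\alpha|z_m|\ge\alpha|z_{m-1}|\ge\bar\theta/N$. In the last run, $z_t$ keeps its sign and
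$$z_{t+1}^2\ge z_t^2-2\eta_m\big(F(\theta_{t+1})-F(\theta_t)\big)/\alpha.$$
So $z_t^2\ge z_m^2-\eta_m/2\ge z_m^2/4$. Thus $|\theta|$ grows by at least $\bar\theta/(2N)$ per step, and the last run has length at most $2N+1\le3N$.

*Step 4: the energy is limited by $R$.* Let $n$ be the start of the next-to-last run, or $n=0$ if there is only one run. Then $T-n\le4N$. Suppose $n>0$.

Every run starting at some $m\le n$ is complete, so $z$ changes sign during it. This gives $|z_m|\le2R\eta_m$. With (9), we obtain $E_n/\eta_n\le2R^2+2R$.

If $c_t>0$ for some $t<n$, then $z$ stays at $-1$ until the next run starts, and so $1/\eta_t\le2R$. Let $j$ be the last such $t$. Since $\lambda^0=\lambda^{j+1}=0$ and $1/\eta_t$ is non-decreasing, summation by parts gives
$$\sum_{t\le j}c_t=\sum_{t\le j}u_t+\sum_{t\le j}\frac{\lambda^{t+1}-\lambda^t}{\eta_t}\le R.$$
Divide (10) by $\eta_t$, use $E_{t+1}/\eta_t\le E_{t+1}/\eta_{t+1}$, and sum. Together with Step 3,
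$$\frac{\mu^2n}{3}\le\sum_{t<n}u_t^2\le2(2R^2+2R+4R^2)\le28R^2.$$
Since $R\ge\mu$, in all cases $T\le84R^2/\mu^2+24R/\mu\le108R^2/\mu^2$. This proves (i).

For (ii), let $\eta$ be constant. In an infinite run, $|\theta_t|$ would be concave and nonnegative, hence non-decreasing. By (9), $|u_t|$ would then stay bounded away from zero after the first step. This forces $z_t$ to change sign, a contradiction. So there are infinitely many runs, with alternating signs. At the start of each, (9) and $E_m\ge1/(2\eta)$ give $(|z_m|+\eta)^2\ge1$. ∎

### F. Proof of Theorem 7

For (i), take $N=4\lceil(T/\alpha)^{1/3}\rceil$ and $\varepsilon=1/(4000N^2)$. For (ii), take $N=4\lceil(T/\alpha)^{1/2}\rceil$ and $\varepsilon=1/(4000N)$. In both cases $N\le T/100$. It suffices to show that $R:=R(T)<N/3000$ implies $R\gtrsim\varepsilon T/\alpha$.

Let $\zeta=10^{-3}$ and $\delta=2\varepsilon/\alpha$. The states $s_1,s_2$ have probabilities $1-\zeta$ and $\zeta$. Action $1$ has reward $0$. Action $0$ has reward $1/2$ at $s_1$ and $1/2+\delta$ at $s_2$. Set $b=(1-\zeta)/2$, and define
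$$X_t=\pi^t(1|s_1)-\tfrac12,\quad Y_t=\pi^t(1|s_2),\quad v_t=\tfrac\alpha2\big(\lambda^t-\tfrac12\big),\quad q_t=\tfrac\alpha2\eta_t,\quad q_{-1}=\tfrac\alpha4.$$
Each iteration adds $v_t$ to $X_t$, adds $v_t-\varepsilon$ to $Y_t$, and adds $-q_tu_t$ to $v_t$. Each variable is then clipped to its range.

Here $u_t=(1-\zeta)X_t+\zeta Y_t$, and the optimality gap is $u_t/2+\zeta\delta Y_t$. Partial sums of $u_t$ therefore lie in $[-R,2R]$. For every interval $I\subseteq[0,T)$,
$$\Big|\sum_{t\in I}u_t\Big|<\frac N{1000},\qquad\zeta\delta\sum_{t<T}Y_t\le\frac{3R}2.\tag{11}$$
Clipping is monotone and nonexpansive. Hence $G_t:=X_t+\frac12-Y_t$ lies in $[0,1]$ and grows by at most $\varepsilon$ per step. In particular, $|u_t-X_t|\le\zeta$.

*Step 1: the oscillation persists.* Let $\tau$ be the first $t\ge0$ with $q_t<\bar q:=\max\{1/(36N^2),40\zeta\varepsilon\}$, or $\infty$ if there is none. Define
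$$J_t:=v_t^2/q_{t-1}+(1-\zeta)X_t^2+\zeta Y_t^2.$$
We claim that $J_t\ge1/5$ for $t\le\tau$. For such $t$, the claim implies
$$|X_t|>\tfrac14\quad\text{or}\quad|v_t|\ge\tfrac13\sqrt{q_{t-1}}\ge\tfrac1{18N}.\tag{12}$$
The claim holds at $t=0$ and after any step that clips $v$ or $X$. It also holds after a step that clips $Y$ at $1$, since then $X=1/2$. For any other step, $Y_{t+1}^2\ge Y_t^2+2Y_t(v_t-\varepsilon)$, and expanding the squares gives
$$J_{t+1}\ge J_t+q_tu_t^2+(1-\zeta)v_t^2-2\zeta\varepsilon.$$
By (12), the two positive increments total at least $q_t/20$. This is at least $2\zeta\varepsilon$ when $t<\tau$, which completes the induction.

*Step 2: $\tau>T-N$.* Suppose not.

In case (ii), $\tau=0$ and $\eta\le1/(50N)$. Then $\lambda^t\le1/50$ for $t\le N$, so $X_t\le-1/5$ for $1\le t\le N$. This contradicts (11).

In case (i), $\bar q=1/(36N^2)$, so $v$ changes by at most $1/(36N)$ on $[\tau,\tau+N)$. If $|v_\tau|<1/(18N)$, then $|X_\tau|>1/4$ and $X$ moves by at most $1/12$ on this interval, contradicting (11). Otherwise $X$ moves monotonically, at speed at least $1/(36N)$ until it saturates. Depending on the sign of $X_{\tau+N/2}$, it then has constant sign and $|X|\ge1/144$ on the first or the last quarter of the interval. Since $\frac N4(\frac1{144}-\zeta)>\frac N{1000}$, this also contradicts (11).

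*Step 3: every interval $[t,t+20N]\subseteq[0,T-N]$ contains a time with $X\le-1/40$.* Suppose instead that $X>-1/40$ throughout.

By (12), a stretch with $X\le1/4$ and $v\ge0$ lasts at most $6N$ steps. By (11), a stretch with $X>1/4$ lasts at most $N$ steps. The last step of such a stretch has $v<0$ and $u>0$, so $v$ is still negative just after it. Within $7N$ steps we therefore reach $X\le1/4$ with $v<0$.

While $u\ge0$, the variable $v$ stays negative and $X$ falls at speed at least $1/(18N)$. Within $6N$ more steps we reach a time $j$ with $X_j<\zeta$ and $v_j<0$.

Put $\omega=\sqrt{q_{j-1}}\ge1/(6N)$. By (12), $v_j\le-\omega/3$, and afterward $v$ rises by at most $\omega^2$ per step. So $v\le-\omega/6$ for $\lfloor1/(6\omega)\rfloor+1\le N+1$ steps. These steps bring $X$ below $\zeta-1/36<-1/40$, a contradiction.

*Step 4: the oscillation loses reward.* At the times found in Step 3, $G\le\frac12-\frac1{40}$. Since $20N\varepsilon\le1/200$, we have $G_t\le\frac12-\frac1{50}$ for all $20N\le t\le T-N$. For these $t$,
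$$Y_t\ge X_t+\tfrac1{50}\ge u_t+\tfrac1{60}.$$
The first bound in (11) now gives $\sum_{t<T}Y_t\ge T/100$. The second gives $R\ge\zeta\delta T/150\gtrsim\varepsilon T/\alpha$. ∎
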